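# Two Horizons per Client: A Sharp Threshold for Federated Distributional Policy Evaluation in Heterogeneous, Fast-Mixing Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated distributional reinforcement learning aims to quantify the risk that clients face. When their environments differ, that risk is described by the return distribution of a randomly drawn client, which averaging TD updates does not recover. We determine the minimax rate for estimating its distribution function with $d$ linear features from $N$ clients, each holding one trajectory of length $n$. We assume uniform mixing, nondegenerate long-run reward variance, and a known feature covariance. Both $n$ and the horizon $H=1/(1-\gamma)$ must exceed a burn-in polynomial in the mixing parameter, the variance parameter, and $\log(NH)$. The environments are otherwise arbitrary.

The rate changes at $n_\star=(1+\gamma)/(1-\gamma)$. For $n\ge n_\star$ it is $\sqrt{d/N}$. For $n=\rho n_\star$ with fixed $\rho<1$, it is $(d/N)^{\rho/2}/\log(eN/d)$, even if all raw data are pooled. Expected returns keep the rate $\sqrt{d/N}$ on both sides. A one-round, model-free algorithm attains these rates, and is optimal up to logarithms for unequal trajectory lengths.

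The same threshold governs sampling. For long horizons, $(1+o(1))n_\star$ rewards from an unknown environment in this class can be converted into a draw of its infinite-horizon return, with Kolmogorov error smaller than any power of $1/H$. With a fixed fraction fewer rewards, constant error is unavoidable.

## 1 Introduction

Federated reinforcement learning (FRL) lets clients learn together while keeping their trajectories local. Its central guarantee is linear speedup: the mean-square error falls in inverse proportion to the number of clients (Khodadadian et al., 2022). Applications such as medicine and driving also need the probability of a bad outcome. For this reason, Anonymous (2026) asked whether return distributions can be learned with the statistical efficiency of classical FRL. Their method, FedVR-DistTD, achieves linear speedup for identical clients with independent samples. They left heterogeneity, partial participation, and Markovian sampling open.

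Heterogeneity changes what must be estimated. A globally averaged TD direction solves the Bellman equation of an averaged environment. That environment behaves as if the client were redrawn at every step, so lasting differences between clients cancel over time. A real patient remains the same patient. The relevant object is therefore the *population return distribution*: draw a client once, then follow that client forever. The two distributions can have equal means and tail probabilities that differ by almost $1/2$ (Section 6). This leads to the following question.

*How much data must each client hold for the population return distribution to be learned with linear speedup?*

There are three difficulties.

(1) Averaging over clients does not remove their bias. Gaussian approximations and plug-in estimates leave errors that do not decrease with $N$. Truncated rollouts use about $H\log(1/\varepsilon)$ steps to reach accuracy $\varepsilon$.

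(2) A client cannot learn its transition kernel, because the state space may be infinite. It cannot borrow the kernel from other clients, because their environments differ.

(3) The exponent of $N$ depends on the ratio of $n$ to $H$. An argument that wastes a constant fraction of each trajectory loses a power of $N$.

We work with uniformly mixing environments of nondegenerate variance, beyond a burn-in (Assumptions 1 and 2), with known feature covariance. Our contributions are as follows.

- We propose FedPop, a one-round method with linear categorical output. It corrects a local surrogate return in the Fourier domain, with exponentially small bias and without estimating a model.
- We prove matching minimax bounds. The speedup is $N^{\min\{1,n/n_\star\}}$ up to logarithms, so the answer to the question of Anonymous (2026) for this target is positive above $n_\star$ and negative at any fixed fraction of it. We also characterize unequal trajectory lengths.
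- We show that $n_\star$ is the sharp threshold for *sampling* the return of an unknown environment. Above it, supervised categorical learners with any function class can be trained as if they observed true returns.

## 2 Related Work

**Federated policy evaluation.** Khodadadian et al. (2022) prove linear speedup under Markovian sampling. Jin et al. (2022) and Wang et al. (2024) study heterogeneous clients through an averaged environment, and Mangold et al. (2024) remove client drift with control variates. These works concern expected returns. Millard et al. (2026) observe that averaging distributional critics smears modes and tails. They prove stability of a regularized update, but no statistical rate.

**Distributional policy evaluation.** In a single environment, return distributions are about as easy to learn as values, both in the tabular case (Rowland et al., 2024) and with linear features (Peng et al., 2025; Jin et al., 2025). Our lower bound shows that this principle fails for heterogeneous clients with short trajectories. Characteristic functions of returns were studied by Farahmand (2019).

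**Deconvolution and panel data.** For independent Gaussian rewards of known variance, our estimation problem reduces to deconvolving a Gaussian-smoothed law. Polynomial rates with a variance ratio in the exponent are known in that setting (Lacour, 2006; Butucea & Comte, 2009; Kim & Sen, 2026), and we do not claim that phenomenon as new. Our client weights follow Delaigle & Meister (2008). Related work treats mixtures of known discrete families (Tian et al., 2017; Han et al., 2021). Panel methods remove finitely many orders of bias (Jochmans & Weidner, 2018; Okui & Yanagi, 2019), or all orders given a parametric likelihood (Beyhum et al., 2026). Here the noise is dependent, non-Gaussian, unknown, and different for every client. We show that the Gaussian exponent is nevertheless attainable. Our sampler is related in spirit to sample amplification (Axelrod et al., 2020).

Table 1: Dependence of the root-mean-square error on $N$, omitting logarithms. Our rows require Assumptions 1 and 2.

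| Work | Clients | Target | Rate |
|---|---|---|---|
| Khodadadian et al. (2022) | Identical | Value | $N^{-1/2}$ |
| Mangold et al. (2024) | Heterogeneous | Averaged TD fixed point | $N^{-1/2}$ |
| Anonymous (2026) | Identical | Distributional TD fixed point | $N^{-1/2}$ |
| Millard et al. (2026) | Heterogeneous | Local distributions | Stability only |
| **This work, $n\ge n_\star$** | Heterogeneous | Population distribution | $N^{-1/2}$, optimal |
| **This work, $n<n_\star$** | Heterogeneous | Population distribution | $N^{-n/(2n_\star)}$, optimal |

## 3 Preliminaries and Problem Setup

### 3.1 Markov Decision Process and Fixed Policy

A fixed policy turns a Markov decision process into a Markov reward process $M$. Its state space $\mathcal S$ is Polish, and its kernel generates $(R_t,S_{t+1})$ from $S_t$, with $R_t\in[0,1]$. Define
$$Z=\sum_{t\ge0}\gamma^tR_t,\qquad H=\frac1{1-\gamma},\qquad n_\star=\frac{(\sum_t\gamma^t)^2}{\sum_t\gamma^{2t}}=\frac{1+\gamma}{1-\gamma}.$$
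Write $P_M$ for the state kernel and $\pi_M$ for its stationary law. Let $c_M(k)$ be the stationary autocovariance of the rewards, and put
$$\sigma_M^2=\sum_{k\in\mathbb Z}c_M(k),\qquad v_M^2=\frac{\sigma_M^2}{1-\gamma^2}.$$
We drop the subscript $M$ when it is clear. The symbols $c$, $C$, $O(\cdot)$, and $\asymp$ involve only absolute constants.

### 3.2 Linear Categorical Distributional Representation

A *population* $Q$ is a joint law of $(M,S_0)$. Let $\mu$ be the law of $S_0$. The features $\phi:\mathcal S\to\mathbb R^d$ have a known invertible covariance $\Sigma=\mathbb E_\mu[\phi\phi^\top]$. Our target is
$$\theta_Q(z)=\Sigma^{-1}\mathbb E_Q\big[\phi(S_0)\mathbf 1\{Z\le z\}\big].$$
Thus $\phi(s)^\top\theta_Q(z)$ is the best linear approximation to $\mathbb P_Q(Z\le z\mid S_0=s)$ in the $\mu$-weighted Cramér distance. Evaluating it on a grid gives a linear categorical representation, possibly with signed masses. With $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$, Bessel's inequality gives
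$$\|\Sigma^{-1}\mathbb E[\phi(S_0)U]\|_\Sigma^2\le\mathbb EU^2\tag{3.1}$$
for any random variable $U$. In particular, $\|\theta_Q(z)\|_\Sigma\le1$.

### 3.3 Federated Problem Setting

The pairs $(M_i,S_{i,0})$, $i=1,\dots,N$, are independent draws from $Q$. Client $i$ observes one trajectory of $n_i$ transitions. The lengths are deterministic and public. Put $\beta_i=n_\star/n_i$.

**Assumption 1 (Mixing and variance).** For a known integer $\tau\ge1$ and a known $\kappa\ge1$, almost every $M$ satisfies
$$\sup_s\mathrm{TV}\big(P_M^\tau(s,\cdot),\pi_M\big)\le\tfrac14,\qquad\sigma_M^2\ge\tau/\kappa.$$

**Assumption 2 (Burn-in).** For an integer $\Lambda\ge16+\log(NH)$ and a sufficiently large absolute constant $C_0$,
$$\min\{H,n_1,\dots,n_N\}\ge n_0:=C_0\tau\kappa^3\Lambda^8.$$

No similarity between clients is required. The minimax risk is
$$\mathcal R=\inf_{\hat\theta}\,\sup_Q\,\sup_z\big(\mathbb E\|\hat\theta(z)-\theta_Q(z)\|_\Sigma^2\big)^{1/2}.$$
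Here $Q$ ranges over populations with initial law $\mu$ that satisfy Assumption 1, and $\hat\theta$ may use all raw trajectories. For $\phi\equiv1$, this is the error in estimating $\mathbb P_Q(Z\le z)$.

## 4 FedPop

### 4.1 Surrogate Return and Fourier Correction

Consider a client with $n$ transitions. Set
$$q=12\Lambda,\qquad\ell=q\tau,\qquad m=\lceil C_1\kappa^2\Lambda^5\rceil,$$
where $C_1$ is a large absolute constant, fixed before $C_0$. The client reserves its last $3\ell m(q+2)\le n/\Lambda$ rewards. From these it forms $m(q+2)$ *windows* of $2\ell$ consecutive rewards, each preceded by $\ell$ discarded rewards.

**Surrogate.** Let $n'$ be the number of unreserved rewards, and write $g_t=\gamma^t$. Define
$$Y=\sum_tw_tR_t,\qquad w_t=\begin{cases}\gamma^t,&t<\ell,\\ \gamma^\ell H/(n'-\ell),&\ell\le t<n',\\0,&t\ge n'.\end{cases}$$
The sequences $g$ and $w$ agree before time $\ell$, and both sum to $H$.

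**Scale.** The client groups $2m$ windows into pairs $(X,X')$ and averages
$$\frac1{2\ell}\Big[\Big(\sum_{t=1}^{2\ell}(X_t-X'_t)\Big)^2-\Big(\sum_{t=1}^{\ell}(X_t-X'_t)\Big)^2\Big]\tag{4.1}$$
to obtain $\hat\sigma^2$. It sets $\hat v^2=\max\{\hat\sigma^2,\tau/\kappa\}/(1-\gamma^2)$.

**Correction.** Split a sequence $a$ into consecutive blocks $a^{(0)},a^{(1)},\dots$ of length $\ell$. For a function $f$ of $2\ell$ variables, let
$$\Gamma(f;a)=\sum_{j\ge1}\big[f(a^{(j-1)},a^{(j)})-f(a^{(j-1)},0)\big].$$
The remaining windows form $m$ groups of size $q$. A group $X^1,\dots,X^q$ defines
$$\hat f(y)=\sum_{k=1}^q\frac{(-1)^{k+1}}k\prod_{l=1}^k\big(e^{\mathrm i\langle y,X^l\rangle}-1\big)-\mathrm i\langle y,X^1\rangle,\qquad D(\omega)=\Gamma(\hat f;\omega g)-\Gamma(\hat f;\omega w).$$
The series converge locally uniformly, so $D$ is entire. The groups give $D_1,\dots,D_m$. With $e_k$ the elementary symmetric polynomial of degree $k$, set
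$$W(\omega)=\sum_{k=0}^m\frac{(m-k)!}{m!}\,e_k\big(D_1(\omega),\dots,D_m(\omega)\big).\tag{4.2}$$

Let $\chi_Y$ and $\chi_Z$ be the characteristic functions of $Y$ and $Z$ given $(M,S_0)$. The statistic $D$ estimates $\log(\chi_Z/\chi_Y)$. Equation (4.2) estimates its exponential term by term, a device that goes back at least to Bhanot & Kennedy (1985). Thus $e^{\mathrm i\omega Y}W(\omega)$ estimates $\chi_Z(\omega)$.

### 4.2 Federated Aggregation

Define
$$I(x)=\frac1d\sum_{i=1}^Ne^{-\beta_ix},\qquad\varepsilon_\star^2=\max_{x\ge0}\frac{e^{-x}}{1+I(x)},\qquad x_c=\log\frac1{2\varepsilon_\star^2}.\tag{4.3}$$
If $x_c<1$, the algorithm outputs zero. Otherwise, for $0\le x\le x_c$ and $\bar x=\max\{x,1\}$, choose weights
$$\lambda_i(x)\propto e^{-\beta_i\bar x}\,\mathbf 1\{\beta_i\bar x\le\Lambda\},\qquad\sum_i\lambda_i(x)=1.$$
Set $\lambda_i(x)=0$ for $x>x_c$. Higher frequencies therefore rely more on longer trajectories.

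**Algorithm 1: FedPop**

1. Each client computes $Y_i$, $\hat v_i$, and $W_i$.
2. For each requested threshold $z$, it uploads $\phi(S_{i,0})G_i(z)$, where
$$G_i(z)=\frac{\lambda_i(0)}2-\frac1\pi\int_0^\infty\lambda_i(\omega^2\hat v_i^2)\,\mathrm{Im}\big(e^{\mathrm i\omega(Y_i-z)}W_i(\omega)\big)\frac{d\omega}\omega.$$
3. The server returns $\hat\theta(z)$, the $\|\cdot\|_\Sigma$-projection of $\Sigma^{-1}\sum_i\phi(S_{i,0})G_i(z)$ onto the unit ball.

With $K$ thresholds, each client sends one $d\times K$ matrix, and the server needs only their sum.

## 5 Convergence Analysis

### 5.1 Bias-Correction Ingredients

We analyze a *decoupled model*. Given $M$, its windows are independent, stationary, and independent of $(S_0,Y)$. Its scale estimate is reset to $v$ whenever $|\hat v^2/v^2-1|>1/\Lambda$. Lemma 1 in Appendix A shows that this model agrees with the real one with overwhelming probability.

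**Proposition 1 (Fourier correction).** *Let Assumptions 1 and 2 hold. In the decoupled model, condition on $(M,S_0,\hat v)$ and put $\beta=n_\star/n$. For every $\omega\in\mathbb C$ with $\delta:=(1+\beta)|\omega|^2v^2/\Lambda\le12$,*
$$\big\|W(\omega)e^{-(\beta-1)\omega^2\hat v^2/2}-1\big\|_{L^p}\le C\delta\qquad(2\le p\le\Lambda).\tag{5.1}$$
*Such $\omega$ satisfy $|\omega|\le1$. If $\omega$ is also real, then*
$$|\chi_Y(\omega)\,\mathbb EW(\omega)-\chi_Z(\omega)|\le Ce^{-3\Lambda}|\omega|.\tag{5.2}$$

Equation (5.1) explains the threshold. The correction damps high frequencies when $n>n_\star$ and amplifies them when $n<n_\star$. Values need no correction.

**Proposition 2 (Linear speedup for values).** *Under Assumptions 1 and 2, $N^{-1}\Sigma^{-1}\sum_i\phi(S_{i,0})Y_i$ estimates $\Sigma^{-1}\mathbb E_Q[\phi(S_0)Z]$ with root-mean-square error at most $2H\sqrt{d/N}$ in $\|\cdot\|_\Sigma$.*

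### 5.2 Minimax Rates

In this subsection, upper bounds hold for every state space and feature map, and are attained by FedPop. Lower bounds hold for $d$ states with one-hot features, uniform $\mu$, and any $\kappa\ge5\tau$.

**Theorem 1 (The speedup threshold).** *Let Assumptions 1 and 2 hold, with $N\ge d$ and $n_i=n$ for all $i$. Put $L=\log(N/d)$.*

*(a) If $n\ge n_\star$, then $\mathcal R\asymp\sqrt{d/N}$. The first $\lfloor n_\star\rfloor$ transitions of each client suffice.*

*(b) If $n=\rho n_\star$ with $\rho\le1$, then*
$$c\,\frac{(d/N)^{\rho/2}}{1+\rho L}\le\mathcal R\le C\,\frac{(d/N)^{\rho/2}}{1+\rho(1-\rho)L}.$$

The bounds in (b) match up to constants when $\rho$ stays away from $1$.

**Theorem 2 (Unequal trajectory lengths).** *Under Assumptions 1 and 2, with $\varepsilon_\star$ defined in (4.3),*
$$\frac{c\,\varepsilon_\star}{\log(e/\varepsilon_\star)}\le\mathcal R\le C\varepsilon_\star\log\log(20/\varepsilon_\star).$$

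**Corollary 1 (Cramér error).** *In the setting of Theorem 1, let $\rho=\min\{1,n/n_\star\}$. The minimax value of $\mathbb E\int_0^H\|\hat\theta(z)-\theta_Q(z)\|_\Sigma^2\,dz$ lies between $c\sqrt H\Lambda^{-3/2}(d/N)^\rho$ and $CH(d/N)^\rho$.*

Appendix B proves the upper bounds and Appendix C the lower bounds.

### 5.3 Sampling the Infinite-Horizon Return

Above the threshold, the correction can be carried out by adding suitably distributed noise to $Y$.

**Theorem 3 (The sampling threshold).**

*(a) Let $b=1-n_\star/n>0$ and $\varepsilon\in(0,1/2)$. Suppose $H\ge C\tau\kappa^3\big(b^{-1}\log(H/\varepsilon)\big)^8$. There is a randomized function $\tilde Z$ of $R_0,\dots,R_{n-1}$ such that, for every $M$ satisfying Assumption 1 and every initial state $s$,*
$$\sup_z\big|\mathbb P_{M,s}(\tilde Z\le z)-\mathbb P_{M,s}(Z\le z)\big|\le\varepsilon.$$

*(b) Let $n=\rho n_\star$ with $\rho<1$ and $n_\star\ge5$. For every randomized function of $n$ transitions, some one-state process satisfying Assumption 1 with $(\tau,\kappa)=(1,5)$ makes this error at least $\Phi(1)-\Phi(\sqrt\rho)-C/\sqrt n$. Here $\Phi$ is the standard normal distribution function.*

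For fixed $\tau,\kappa$ and large $H$, part (a) allows $b\asymp H^{-1/16}$ and $\varepsilon=\exp(-H^{1/17})$. The proof is in Appendix D.

**Corollary 2 (Arbitrary function classes).** *Suppose every client satisfies the conditions of Theorem 3(a), and round returns to the nearest of $K+1$ fixed atoms. Then the rounded datasets $(S_{i,0},\tilde Z_i)_{i\le N}$ and $(S_{i,0},Z_i)_{i\le N}$ are within $NK\varepsilon$ in total variation. Hence any high-probability guarantee for a learner given true rounded returns transfers, with additional failure probability at most $NK\varepsilon$.*

Indeed, two laws on $K+1$ ordered atoms at Kolmogorov distance $\varepsilon$ are within $K\varepsilon$ in total variation.

**Remark 1.** Neither part of Assumption 1 can simply be dropped. Without mixing, an environment can change its rewards after the last observed step. Without a variance bound, zero rewards are indistinguishable from Bernoulli$(p)$ rewards as $p\to0$, although $\mathbb P(Z\le0)$ equals $1$ in the first case and $0$ in the second.

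## 6 Examples

**Averaging environments erases risk.** Take one state. Half of the clients receive Bernoulli$(1/4)$ rewards and half receive Bernoulli$(3/4)$ rewards. The averaged environment has Bernoulli$(1/2)$ rewards and the correct value $H/2$. By Chebyshev's inequality, it assigns probability $O(1/H)$ to $\{Z\le3H/8\}$. The population probability is $1/2+O(1/H)$.

**One horizon of data.** If $n=n_\star/2\approx H$, then accuracy $\varepsilon$ for the distribution function requires $d\varepsilon^{-4}$ clients, up to logarithms. Accuracy $\varepsilon$ for the value divided by $H$ requires only $O(d\varepsilon^{-2})$ clients.

**Long and short trajectories complement each other.** Let $d=1$. Suppose $N_1$ clients have at least $\Lambda n_\star$ transitions, and $N_2\ge N_1$ clients have $\rho n_\star$ transitions, with $\rho<1$. For $x\le\Lambda$ we have $1+I(x)\asymp N_1+N_2e^{-x/\rho}$, so
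$$\varepsilon_\star^2\asymp N_1^{-(1-\rho)}N_2^{-\rho}.$$
This can be polynomially smaller than both $N_1^{-1}$ and $N_2^{-\rho}$, the values for either group alone.

## 7 Conclusion

For fast-mixing clients with nondegenerate variance, and beyond the stated burn-in, $(1+\gamma)/(1-\gamma)$ transitions is the threshold for two tasks. One is learning the population return distribution with linear speedup. The other is sampling a client's return. Below the threshold, the speedup exponent equals the fraction of that length which each client holds. We have not optimized the burn-in, which is large. Slowly mixing environments and trajectory lengths that depend on the environment remain open.

## Appendix A: The Fourier Correction

Write $\|\nu\|$ for the variation norm of a complex measure. If $\nu(\mathcal S)=0$, Assumption 1 gives $\|\nu P^\tau\|\le\|\nu\|/2$. Consequently,
$$\|P^{j\tau}(s,\cdot)-\pi\|\le2^{-j},\qquad|c(k)|\le2^{-\lfloor(k-1)/\tau\rfloor}\quad(k\ge1).\tag{A.1}$$
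Together with Assumption 2, this gives $1\le v^2\le C\tau H$ and $\tau\kappa\Lambda\le H\le e^\Lambda$.

Let $\bar r$ be the stationary mean reward, and let $\chi(y)=\mathbb Ee^{\mathrm i\langle y,X\rangle}$ for a stationary window $X$. The pairing is bilinear, and all logarithms are principal.

### A.1 Three Lemmas

**Lemma 1 (Decoupling).** *For each client, the real and decoupled models can be coupled to agree except with probability $2e^{-3\Lambda}$.*

*Proof.* Condition on the trajectory up to the start of a discarded gap. By (A.1), the next window is within $2^{-q}$ of a stationary window in total variation. Sequential coupling therefore fails with probability at most $m(q+2)2^{-q}\le e^{-3\Lambda}$.

For independent stationary windows, (4.1) is bounded in absolute value by $2\ell$. Its mean is
$$\sum_kc(k)\frac{(2\ell-|k|)_+-(\ell-|k|)_+}{\ell}=\sigma^2+O(\tau2^{-q}).$$
Since $\ell/\sigma^2\le12\kappa\Lambda$, Hoeffding's inequality bounds the probability of a reset by $2\exp(-cm/(\kappa^2\Lambda^4))\le e^{-3\Lambda}$. ∎

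The next lemma is a time-inhomogeneous form of the perturbation argument of Nagaev (1957).

**Lemma 2 (Finite memory).** *If $a$ is a real summable sequence with $\ell\|a\|_\infty\le1/32$, then for every $s$,*
$$\mathbb E_se^{\mathrm i\sum_ta_tR_t}=\mathbb E_s\big[e^{\mathrm i\sum_{t<\ell}a_tR_t}\big]\exp\Big(\Gamma(\log\chi;a)+O(e^{-4\Lambda}\|a\|_1)\Big).$$

*Proof.* Define operators on complex measures by
$$(\nu T_t)(A)=\int\mathbb E_{s'}\big[e^{\mathrm ia_tR_0}\mathbf 1\{S_1\in A\}\big]\,\nu(ds').$$
A product of $\tau$ consecutive operators has the form $P^\tau+U$ with $\|U\|\le1/32$. Let
$$\mathcal B=\{\nu:\nu(\mathcal S)=1,\ \|\nu-\pi\|\le2\},\qquad\Xi(\nu)=\frac{\nu(P^\tau+U)}{1+(\nu U)(\mathcal S)}.$$
The set $\mathcal B$ contains all probability measures, and its elements have norm at most $3$. Hence on $\mathcal B$ the denominator has modulus at least $29/32$, and
$$\|\Xi(\nu)-\pi\|\le\frac{1+6/32}{29/32}<2.$$
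So $\Xi$ preserves $\mathcal B$. The identity
$$\Xi(\nu)-\Xi(\nu')=\frac{(\nu-\nu')(P^\tau+U)-\big((\nu-\nu')U\big)(\mathcal S)\,\Xi(\nu')}{1+(\nu U)(\mathcal S)}$$
shows that its Lipschitz constant there is at most $(1/2+4/32)/(29/32)=20/29$.

Let $\nu_j\in\mathcal B$ be $\delta_sT_0\cdots T_{j\ell-1}$, normalized to unit mass. Including block $j\ge1$ multiplies the characteristic function by
$$r_j=\int\mathbb E_{s'}e^{\mathrm i\langle a^{(j)},(R_0,\dots,R_{\ell-1})\rangle}\,\nu_j(ds').$$
The integrand is within $\|a^{(j)}\|_1\le1/32$ of $1$.

Now replace $\nu_{j-1}$ by $\pi$. This changes $\nu_j$ by a measure of mass zero and norm at most $2(20/29)^q\le2e^{-4\Lambda}$. It turns $r_j$ into $\chi(a^{(j-1)},a^{(j)})/\chi(a^{(j-1)},0)$. Both versions of $r_j$ are within $3/32$ of $1$, so their logarithms differ by $O(e^{-4\Lambda}\|a^{(j)}\|_1)$. Sum over $j$ and apply dominated convergence. ∎

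**Lemma 3 (Estimating an exponential).** *Let $D_1,\dots,D_m$ be i.i.d. complex variables with mean $\Delta$ and $|D_1|\le B$. Suppose $p\ge2$ and $m\ge\max\{16pB^2,C\}$. Then (4.2) satisfies*
$$|\mathbb EW-e^\Delta|\le Be^{-m}|e^\Delta|,\qquad\|W-e^\Delta\|_{L^p}\le CB\sqrt{p/m}\,|e^\Delta|.$$

*Proof.* Let $E_k=\sum_{l\le k}\Delta^l/l!$. Expanding around $\Delta$ gives
$$W=\sum_{j=0}^mE_{m-j}V_j,\qquad V_j=\frac{(m-j)!}{m!}\,e_j(D_1-\Delta,\dots,D_m-\Delta).$$
In particular, $\mathbb EW=E_m$. For $k\ge m/2$, using $B\le\sqrt m$,
$$\frac{|E_k-e^\Delta|}{|e^\Delta|}\le\frac{e^{2B}B^{k+1}}{(k+1)!}\le Be^{2\sqrt m}\Big(\frac{2e}{\sqrt m}\Big)^{m/2}\le Be^{-m}.$$
This proves the first claim.

By multilinearity and Jensen's inequality, replacing each $D_l-\Delta$ by $D_l-D_l'$, with $D_l'$ an independent copy, can only increase $\|V_j\|_{L^p}$. These differences are symmetric, so we may multiply them by independent random signs. Bonami's (1970) inequality states that a polynomial of degree $j$ in random signs has $L^p$ norm at most $(p-1)^{j/2}$ times its $L^2$ norm. Since $m!/(m-j)!\ge(m/e)^j$,
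$$\|V_j\|_{L^p}\le\frac{(m-j)!}{m!}\binom mj^{1/2}(2B\sqrt p)^j\le\frac{h^j}{\sqrt{j!}},\qquad h:=2B\sqrt{ep/m}\le1.$$
The terms with $1\le j\le m/2$ have $|E_{m-j}|\le2|e^\Delta|$, so they contribute at most $Ch|e^\Delta|$. For the others, use $|E_{m-j}|\le e^{2\sqrt m}|e^\Delta|$ and $\sum_{j>m/2}(j!)^{-1/2}\le e^{-2\sqrt m}$. ∎

### A.2 Proof of Proposition 1

**Sizes.** We have $H^2/n=\beta/(1-\gamma^2)$. Assumption 2 gives $n'-\ell=n(1+O(1/\Lambda))$ and $\gamma^\ell=1+O(1/\Lambda)$. Thus
$$\sigma^2\sum_{t\ge\ell}g_t^2=v^2\big(1+O(1/\Lambda)\big),\qquad\sigma^2\sum_{t\ge\ell}w_t^2=\beta v^2\big(1+O(1/\Lambda)\big).\tag{A.2}$$
Let $a$ be $\omega g$ or $\omega w$. Using $\sigma^2\ge\tau/\kappa$ and $\|w\|_\infty^2\le(H+4H^2/n)/n_0$, we get
$$\|a\|_1=H|\omega|,\qquad\|a\|_2^2\le\frac{C\kappa\Lambda\delta}\tau,\qquad(\ell\|a\|_\infty)^2\le\frac{C\ell^2\kappa\Lambda\delta}{\tau n_0}\le\frac{C\delta}{C_0\kappa^2\Lambda^5}.$$
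For large $C_0$, this gives $\ell\|a\|_\infty\le1/32$, and in particular $|\omega|\le1$. Put $y_j=(a^{(j-1)},a^{(j)})$. By Cauchy–Schwarz,
$$\sum_j\|y_j\|_1^2\le4\ell\|a\|_2^2\le C\kappa\Lambda^2\delta,\qquad\sum_j\|y_j\|_1^3\le2\ell\|a\|_\infty\sum_j\|y_j\|_1^2\le C\delta.\tag{A.3}$$

**Expansion.** Let $f(y)=\log\chi(y)-\mathrm i\bar r\sum_ty_t$. For complex $y$ with $\|y\|_1\le1/16$, Taylor's theorem and independence of the windows give
$$|\hat f(y)|\le C\|y\|_1^2,\qquad|\mathbb E\hat f(y)-f(y)|\le C(2\|y\|_1)^{q+1},\tag{A.4}$$
$$f(y)=-\tfrac12\sum_{t,t'}y_ty_{t'}c(t-t')+O(\|y\|_1^3).$$
The quadratic part of $\Gamma(f;a)$ is therefore
$$-\frac12\sum_{t\ge\ell}a_t\Big(a_tc(0)+2\sum_{k=1}^{k_t}a_{t-k}c(k)\Big),\qquad k_t=\ell+(t\bmod\ell).$$
The sequence $a$ has total variation at most $3\|a\|_\infty$. By (A.1), replacing $a_{t-k}$ by $a_t$ costs $O(\tau^2\|a\|_\infty^2)$. Extending the inner sum to infinity then costs $O(\tau2^{-q}\|a\|_2^2)$. Both errors are $O(\delta)$. With (A.2) and (A.3), we obtain
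$$\Gamma(f;\omega g)=-\tfrac12\omega^2v^2+O(\delta),\qquad\Gamma(f;\omega w)=-\tfrac12\beta\omega^2v^2+O(\delta).\tag{A.5}$$
The estimates for $g$ do not involve $n$, so they also hold with $\beta=0$ in the definition of $\delta$.

**Proof of (5.1).** By (A.3)–(A.5), we have $|D(\omega)|\le B:=C\kappa\Lambda^2\delta$ and
$$\Delta:=\mathbb ED(\omega)=\tfrac12(\beta-1)\omega^2\hat v^2+O(\delta).$$
Here replacing $v$ by $\hat v$ costs $O(\delta)$. The constant in $B$ does not depend on $C_1$, so we may choose $C_1$ to ensure $m\ge16\Lambda B^2$. Then $B\sqrt{p/m}\le C\delta$, and Lemma 3 gives (5.1).

**Proof of (5.2).** We have $\Gamma(\log\chi;a)=\Gamma(f;a)+\mathrm i\bar r\sum_{t\ge\ell}a_t$. The last term is the same for $\omega g$ and $\omega w$, and so is the prefactor in Lemma 2. The truncation errors in (A.4) sum to $O(8^{-q}H|\omega|)$. Hence
$$\chi_Z(\omega)=\chi_Y(\omega)\exp\big(\Delta+O(e^{-3\Lambda}|\omega|)\big).$$
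In particular, $|\chi_Ye^\Delta|\le C$. Finally, $B\le CH^3|\omega|$ and $m\ge6\Lambda$, so Lemma 3 lets us replace $e^\Delta$ by $\mathbb EW$ at a cost of $O(e^{-3\Lambda}|\omega|)$. ∎

### A.3 Fourier Inversion

**Lemma 4.** *If $0<u_c:=\omega_cv\le\sqrt{12\Lambda}$, then for all $s$ and $z$,*
$$\Big|\mathbb P_s(Z\le z)-\frac12+\frac1\pi\int_0^{\omega_c}\mathrm{Im}\big(e^{-\mathrm i\omega z}\chi_Z(\omega)\big)\frac{d\omega}\omega\Big|\le C\frac{e^{-u_c^2/2}}{u_c^2}+Ce^{-2\Lambda}.$$

*Proof.* Lemma 2 and (A.5), with $\beta=0$, give $|\chi_Z(\omega)|\le Ce^{-\omega^2v^2/2}$ for $\omega^2v^2\le12\Lambda$, uniformly in $s$. The Markov property gives
$$|\mathbb E_se^{\mathrm i\omega Z}|\le\sup_{s'}|\mathbb E_{s'}e^{\mathrm i\gamma^t\omega Z}|.$$
For larger $|\omega|$, choose $t$ with $\gamma^{2t}\omega^2v^2\in[10\Lambda,12\Lambda]$. This yields $|\chi_Z(\omega)|\le Ce^{-5\Lambda}$.

Let $Z'=Z+e^{-3\Lambda}\xi$, with $\xi$ an independent standard normal. Integrating its characteristic function bounds its density by $C/v+Ce^{-2\Lambda}\le C$. Also, $\mathbb P(|Z'-Z|>e^{-2\Lambda})\le e^{-2\Lambda}$. The distribution functions of $Z$ and $Z'$ therefore differ by $O(e^{-2\Lambda})$.

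The inversion formula of Gil-Pelaez (1951) reads
$$\mathbb P_s(Z'\le z)=\frac12-\frac1\pi\int_0^\infty\mathrm{Im}\big(e^{-\mathrm i\omega z}\chi_Z(\omega)\big)\exp(-e^{-6\Lambda}\omega^2/2)\frac{d\omega}\omega.$$
On $[0,\omega_c]\subset[0,1]$, removing the Gaussian factor costs $O(e^{-6\Lambda})$. The range from $\omega_c$ to $\sqrt{12\Lambda}/v$ contributes $O(e^{-u_c^2/2}/u_c^2)$. The rest contributes $O(\Lambda e^{-5\Lambda})$. ∎

## Appendix B: Upper Bounds

**Proof of Proposition 2.** In $Y-Z=\sum_{t\ge\ell}(w_t-g_t)R_t$, the coefficients sum to zero and their absolute values sum to at most $2H$. By (A.1) and (3.1), the bias is at most $2H2^{-q}\le H\sqrt{d/N}$. Since $0\le Y\le H$ and $\mathbb E[\phi^\top\Sigma^{-1}\phi]=d$, the variance is at most $H^2d/N$. ∎

We now prove the upper bounds of Section 5.2. If $x_c<1$, then $\varepsilon_\star\ge c$ and the zero estimator suffices for Theorem 2. Assume $x_c\ge1$.

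From (4.3), $\varepsilon_\star^2\ge1/(1+N)$, so $x_c\le\Lambda$. Also, $I(x)\ge1$ for $x\le x_c$. The indicator in $\lambda_i$ removes total weight at most $Ne^{-\Lambda}\le1/2$, so the normalizer is at least $dI(\bar x)/2$. For $1\le x\le x_c$, it follows that
$$d\sum_i\lambda_i(x)^2e^{(\beta_i-1)x}\le\frac{2e^{-x}}{I(x)}\le4\varepsilon_\star^2.\tag{B.1}$$

The squared loss after projection is at most $4$. By Lemma 1, passing to the decoupled model changes the root risk by $O(e^{-\Lambda})$, which is negligible in all the claimed bounds. Projection cannot increase the error, so we analyze the unprojected estimator in that model.

Write $x=\omega^2\hat v_i^2$. Whenever $\lambda_i(x)>0$, we have $\delta\le2(1+\beta_i)x/\Lambda\le4$, so Proposition 1 applies.

**Bias.** Condition on $(M_i,S_{i,0},\hat v_i)$. By independence and (5.2), taking the expectation of $G_i$ replaces $e^{\mathrm i\omega Y_i}W_i(\omega)$ by $\chi_Z(\omega)$, with total error $O(e^{-3\Lambda})$. These conditioning triples have the same law for every $i$, and the weights sum to one on $[0,x_c]$. Thus
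$$\sum_i\mathbb E[\phi(S_{i,0})G_i(z)]=\mathbb E\Big[\phi(S_0)\Big(\frac12-\frac1\pi\int_0^{\sqrt{x_c}/\hat v}\mathrm{Im}\big(e^{-\mathrm i\omega z}\chi_Z(\omega)\big)\frac{d\omega}\omega+O(e^{-2\Lambda})\Big)\Big].$$
Apply Lemma 4 with $u_c^2=x_cv^2/\hat v^2$, which is at least $\max\{x_c/2,x_c-1\}$. By (3.1),
$$\text{bias}\le Ce^{-x_c/2}/x_c+Ce^{-2\Lambda}.\tag{B.2}$$

**Variance.** Suppose $b_i$ bounds the $L^2$ norm of $G_i(z)$ conditionally on $(M_i,S_{i,0},\hat v_i,Y_i)$. Since clients are independent, the variance is at most $d\sum_ib_i^2$.

Suppose the weights are constant on $[0,x_1]$. On that range, write $W_i=1+(W_i-1)$ and use $|\int_0^A\sin(\omega y)\,d\omega/\omega|\le2$. Minkowski's inequality and (5.1) show that we may take
$$b_i=C\lambda_i(0)\Big[1+\int_0^{x_1}\Big(\frac{|e^{(\beta_i-1)x/2}-1|}x+\frac{1+\beta_i}\Lambda e^{(\beta_i-1)x/2}\Big)dx\Big]+C\int_{x_1}^{x_c}\lambda_i(x)e^{(\beta_i-1)x/2}\frac{dx}x.\tag{B.3}$$

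**Theorem 2.** Take $x_1=1$. The first integrand is at most $C(1+\beta_i)e^{\beta_ix/2}$, so the bracket is $O(e^{\beta_i/2})$. Minkowski's inequality over $i$ and (B.1) give
$$\Big(d\sum_ib_i^2\Big)^{1/2}\le C\varepsilon_\star(1+\log x_c).$$
The bias (B.2) is $O(\varepsilon_\star)$. ∎

**Theorem 1.** Suppose $\beta_i=1/\rho\ge1$ for all $i$. The ratio in (4.3) is at most $\min\{e^{-x},e^{-L+(1/\rho-1)x}\}\le e^{-\rho L}$, and equals $e^{-\rho L}/2$ at $x=\rho L$. Hence
$$\rho L-\log2\le x_c\le\rho L.$$
If $x_c<1$, the claimed bound is of constant order and the zero estimator suffices.

Otherwise, $\beta_ix_c\le L\le\Lambda$, so all weights equal $1/N$. Take $x_1=x_c$ in (B.3), and extend the first integral to $\rho L$. The bracket is at most $Ce^{(1-\rho)L/2}/(1+(1-\rho)L)$. Together with (B.2), this gives
$$\mathcal R\le Ce^{-\rho L/2}\Big(\frac1{1+\rho L}+\frac1{1+(1-\rho)L}\Big),$$
which proves the upper bound in (b).

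For (a), keep $\lfloor n_\star\rfloor$ transitions and apply (b), noting that $(1-\rho)L\le L/n_\star\le1$. Integrating the squared bound over $z\in[0,H]$ gives the upper bound in Corollary 1. ∎

## Appendix C: Lower Bounds

We show that for every $x\in[1,\Lambda]$,
$$\mathcal R\ge\frac cx\Big(\frac{e^{-x}}{1+I(x)}\Big)^{1/2}.\tag{C.1}$$
If $\beta_ix>\Lambda$, increase $n_i$ to $\lceil n_\star x/\Lambda\rceil$. Extra data can only help the estimator, and these changes increase $I(x)$ by at most $Ne^{1-\Lambda}\le1$. We may therefore assume $\beta_ix\le\Lambda$ for all $i$.

**Construction.** For $y\in\mathbb R$, let $M_y$ have independent uniform next states in $\{1,\dots,d\}$. Its rewards are i.i.d. Bernoulli, independent of the states, with mean $(1+\tanh\vartheta)/2$, where $\vartheta=y/\sqrt{n_\star}$.

Put $k=\sqrt x$, $k'=k+2/k$, and $\operatorname{sinc}t=(\sin t)/t$. Define
$$h_0(y)=\frac{e^{-y^2/(2\Lambda^2)}}{k(1+y^2/k^2)},\qquad h_1(y)=\frac{e^{-y^2/(2\Lambda^2)}}{4k}\operatorname{sinc}^2(y/k)\sin(k'y).$$
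Then $h_1$ is odd, $|h_1|\le h_0/2$, and $1\le\int h_0\le\pi$.

Fix $A\in(0,1]$. For $\alpha\in\{\pm1\}^d$, the population $Q_\alpha$ draws $S_0$ uniformly. Given $S_0=j$, it draws $y$ with density proportional to $h_0+\alpha_jAh_1$.

**The populations are hard to distinguish.** A reward sequence of length $n=n_\star/\beta$ has likelihood
$$\mathcal L(y)=\frac{\exp\big(\vartheta\sum_t(2R_t-1)\big)}{(2\cosh\vartheta)^n}.$$
We use $|\cosh(\vartheta+\mathrm it)|\ge\cosh\vartheta\cos t$ and $-\log\cos t\le t^2/2+t^4$ for $|t|\le1$. Since $\beta k\le\Lambda\le\sqrt{n_\star}$, the likelihood is analytic on $|\mathrm{Im}\,y|\le\beta k$, and
$$|\mathcal L(y\pm\mathrm i\beta k)|\le\mathcal L(y)\exp(\beta x/2+\beta^2x^2/n)\le C\mathcal L(y)e^{\beta x/2}.$$

Write $\sin(k'y)$ in terms of $e^{\pm\mathrm ik'y}$, and shift the two resulting integrals in $\int\mathcal Lh_1$ by $\pm\mathrm i\beta k$. The exponential contributes $e^{-\beta x-2\beta}$. The squared sinc is at most $Ce^{2\beta}/(1+y^2/k^2)$. The Gaussian factor grows by at most $e^{1/2}$. Therefore
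$$\Big|\int\mathcal Lh_1\Big|\le Ce^{-\beta x/2}\int\mathcal Lh_0.$$

Since $h_0\pm Ah_1\ge h_0/2$, the reward laws for the two signs have chi-square divergence at most $CA^2e^{-\beta x}$. The same bound holds for their Kullback–Leibler divergence. A client starts in a given state with probability $1/d$. If $\alpha$ and $\alpha'$ differ in one coordinate, the full datasets thus have divergence at most $CA^2I(x)$. Choose $A=c(1+I(x))^{-1/2}$. Pinsker's inequality bounds their total variation distance by $1/4$.

Now condition each population on $|y|\le\Lambda^2$. The removed mass is at most $\pi e^{-8\Lambda}$ and is the same for both signs. The total variation distance stays below $1/2$. Every remaining process mixes in one step and has $\sigma^2\ge1/5$, so Assumption 1 holds.

**Their return distributions are separated.** Let $Z^\circ=(2Z-H)\sqrt{1-\gamma^2}$. For $|y|\le\Lambda^2$ and $|u|\le4\sqrt\Lambda$, Taylor expansion of $\log\cosh$ gives
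$$\mathbb E_ye^{\mathrm iuZ^\circ}=\exp\Big(\mathrm iu\sqrt{n_\star}\tanh\vartheta-\frac{u^2}2(1-\tanh^2\vartheta)+O\Big(\frac{|u|^3}{\sqrt H}\Big)\Big)=e^{\mathrm iuy-u^2/2}\big(1+O(C_0^{-1/2})\big).\tag{C.2}$$
The last step uses $H\ge C_0\Lambda^8$.

Let $T$ be the Fourier transform of $\operatorname{sinc}^2(y/k)e^{-y^2/(2\Lambda^2)}$. It is the triangle $\pi k(1-k|t|/2)_+$ convolved with $\mathcal N(0,\Lambda^{-2})$. It differs from that triangle by at most $\pi k^2/(2\Lambda)\le\pi k/8$. For $|u-k'|\le1/k$, we conclude that
$$\int h_1(y)\sin(uy)\,dy=\frac{T(u-k')-T(u+k')}{8k}\ge\frac\pi{32}.$$
Restricting to $|y|\le\Lambda^2$ changes this integral by at most $\pi e^{-8\Lambda}$. These frequencies satisfy $u^2\le x+15$. For large $C_0$, (C.2) therefore gives
$$\mathbb E_+\sin(uZ^\circ)-\mathbb E_-\sin(uZ^\circ)\ge cAe^{-x/2},$$
where the subscript is the sign used in the density of $y$.

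Average over $u$ with the triangular density on $[k'-1/k,k'+1/k]$. The same gap then holds for the test function
$$\psi(t)=\sin(k't)\operatorname{sinc}^2\big(t/(2k)\big),\qquad\|\psi'\|_1\le Cx,\qquad\|\psi'\|_2^2\le Cx^{3/2}.$$
Let $F_\pm$ be the two distribution functions of $Z$. Integration by parts yields
$$\sup_z|F_+(z)-F_-(z)|\ge\frac{cAe^{-x/2}}x,\qquad\int(F_+-F_-)^2dz\ge\frac{c\sqrt HA^2e^{-x}}{x^{3/2}}.\tag{C.3}$$

**Conclusion.** With one-hot features, the $j$th coordinate of $\theta_{Q_\alpha}(z)$ is $F_{\alpha_j}(z)$, and the loss averages squared errors over $j$. Neighboring populations give datasets within total variation distance $1/2$. By Assouad's lemma (Tsybakov, 2009, Chapter 2), the risk is then at least a constant times the squared separation between the two values of a coordinate. This proves (C.1). It also gives a squared Cramér lower bound of the order of the second quantity in (C.3).

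For Theorem 2, let $x_\star$ attain the maximum in (4.3). Then $x_\star\le\log(1/\varepsilon_\star^2)\le\Lambda$. Taking $x=\max\{1,x_\star\}$ reduces the ratio in (4.3) by at most a factor $e$, since $I$ is decreasing.

For Theorem 1(a), take $x=1$ and use $I(1)\le N/d$. For Theorem 1(b), take $x=\max\{1,\rho L\}$, where $I(x)\le1$. The same choices prove the lower bound in Corollary 1. ∎

## Appendix D: Proof of Theorem 3

**The sampler.** Set $J=\lceil C_2\log(H/\varepsilon)\rceil$ and $\Lambda=\lceil C_3J/b\rceil$, for large absolute constants $C_2$ and $C_3$. Assumption 2 holds with $N=1$. Compute $Y$, $\hat v$, and $W$ as in Section 4.1, and define
$$\Psi(\zeta)=W\Big(\frac\zeta{\sqrt b\,\hat v}\Big)e^{\zeta^2/2}=\sum_{j\ge0}\psi_j\zeta^j,\qquad\Psi_J(\zeta)=\sum_{j\le J}\psi_j\zeta^j.$$
Here $\psi_0=1$.

Let $\zeta=\xi-\mathrm i\xi'$, with $\xi,\xi'$ independent standard normals. For real $u$, a Gaussian shift and rotation invariance give the reproducing identity (compare Bargmann, 1961)
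$$\mathbb E_\zeta\big[\Psi_J(\zeta)e^{\mathrm iu\xi'}\big]=e^{-u^2/2}\,\mathbb E_\zeta\Psi_J(\zeta+u)=e^{-u^2/2}\Psi_J(u).\tag{D.1}$$
By construction, $\Psi_J(-\bar\zeta)=\overline{\Psi_J(\zeta)}$. The symmetry $\xi\mapsto-\xi$ therefore lets us replace $\Psi_J(\zeta)$ on the left by its real part.

Weighting the Gaussian law of $\zeta$ by $\mathrm{Re}\,\Psi_J(\zeta)$ thus gives a signed measure of mass one. The sampler draws $\zeta$ from its normalized positive part and outputs
$$\tilde Z=Y+\sqrt b\,\hat v\,\xi'.$$
By Lemma 1, we may work in the decoupled model at a cost of $2e^{-3\Lambda}$. Condition on $\hat v$.

**The negative part is negligible.** Put $r=\sqrt{2J}$. For $|\zeta|\le r$, the frequency $\zeta/(\sqrt b\,\hat v)$ has $\delta\le5/C_3$. Since $\beta-1=-b$, (5.1) gives $\|\Psi(\zeta)-1\|_{L^J}\le1/2$ for large $C_3$. Cauchy's formula and Minkowski's inequality imply
$$\|\psi_j\|_{L^J}\le\tfrac12r^{-j}\qquad(j\ge1).\tag{D.2}$$

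For $|\zeta|\le r/2$, we obtain
$$\mathbb E\big(\mathrm{Re}\,\Psi_J(\zeta)\big)_-\le\mathbb E|\Psi_J(\zeta)-1|^J\le2^{-J}.$$
For larger $|\zeta|$, use $\mathbb E|\Psi_J(\zeta)|\le\sum_{j\le J}(|\zeta|/r)^j$. Under the Gaussian law,
$$\mathbb P(|\zeta|>r/2)=e^{-J/4},\qquad\mathbb E|\zeta|^{2j}=2^jj!\le r^{2j}\quad(j\le J).$$
By Cauchy–Schwarz, the expected negative mass is at most $2^{-J}+(J+1)e^{-J/8}$. Replacing the normalized positive part by the signed measure changes any probability by at most twice this amount.

**The signed law is accurate.** By (D.1) and independence of $Y$ and $W$, the signed law of the output has Fourier transform
$$\chi_Y(\omega)\,e^{-u^2/2}\,\mathbb E\Psi_J(u),\qquad u=\sqrt b\,\hat v\,\omega.$$
It has unit mass, a density, and a finite first absolute moment. The inversion formula therefore applies by linearity.

For $0<u\le r/2$, (D.2) gives $|\mathbb E\Psi_J(u)-\mathbb E\Psi(u)|\le2^{1-J}u/r$. By (5.2), this part of the inversion integral agrees with that of $\chi_Z$ up to $O(2^{-J}+e^{-3\Lambda})$. Its endpoint satisfies $\omega^2v^2\in[J/3,\Lambda]$, so Lemma 4 recovers $\mathbb P_s(Z\le z)$ up to $O(e^{-J/6})$.

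For $u>r/2$, use $(u/r)^J\le e^{u^2/4}$. The transform is then at most $(J+1)e^{-u^2/4}$ in modulus, and this range contributes $O(Je^{-J/8})$.

The total error is $O(Je^{-J/8})$, which is at most $\varepsilon$ for large $C_2$. This proves (a).

**Impossibility below the threshold.** Consider i.i.d. Bernoulli rewards with means $(1\pm n_\star^{-1/2})/2$. Their variance is at least $1/5$. The Berry–Esseen theorem gives
$$\mathbb P_-(Z\le H/2)-\mathbb P_+(Z\le H/2)=2\Phi(1)-1+O(H^{-1/2}).$$
For $n$ observations, the likelihood-ratio test compares their sum with $n/2$. The two data laws therefore have total variation distance $2\Phi(\sqrt\rho)-1+O(n^{-1/2})$, again by Berry–Esseen. No randomized function increases this distance. The sampler's errors at $z=H/2$ under the two processes must then sum to at least
$$2\Phi(1)-2\Phi(\sqrt\rho)-O(n^{-1/2}),$$
which proves (b). ∎
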